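\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{\Gamma}}

\title{Globally Optimal Crowdsourced Filtering and Rating\\ with Non-Identical Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given crowd responses to filtering or rating questions, we seek the true answers and worker error rates of maximum joint likelihood. Das Sarma, Parameswaran and Widom showed that for yes/no questions and identical workers, a short list of mappings from items to answers contains a global optimum. Classical methods extend this to a few known classes of identical workers, but their cost is exponential in the number of workers whose behavior must be inferred individually.

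We extend the theorem to any rating scale and any number of workers, each following one of $L$ response matrices, when neither the matrices nor who follows which is known. For a fixed scale and fixed $L$, we build in polynomial time one list that contains an exact optimum for \emph{every} set of matrices satisfying a local ordering condition. When the condition fails, adding one class of identical workers makes the problem NP-hard. The condition holds in the standard ordinal model where each worker has her own vector of thresholds, and there we also obtain running times polynomial in the size of the scale. For filtering with unrelated workers, where the exact problem is NP-hard, we come within two bits of the optimal log-likelihood per wrong response.
\end{abstract}

\section{Introduction}

Labels obtained from a crowd contain mistakes, and the requester usually knows neither the correct answers nor how the workers behave. A standard remedy is to estimate both by maximum likelihood~\cite{DS}, using Expectation-Maximization (EM), which may stop at a local optimum. Das Sarma, Parameswaran and Widom~\cite{DPW} asked for the global optimum. Their main theorem concerns filtering, with $m$ responses per item and one pair of error rates shared by all workers. Of the $2^n$ mappings from $n$ items to $\{0,1\}$, it is enough to try the $m+2$ \emph{cut-point} mappings, which threshold the number of ``1'' responses. They left open whether efficient algorithms exist for many distinct workers.

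Counting responses no longer suffices once workers differ. Say a lenient worker has false positive and false negative rates $(0.5,0.1)$, and a strict worker has $(0.1,0.5)$. Responses $1,1,0$ from lenient workers multiply the odds of the answer 1 by $0.648$, while responses $1,0,0$ from strict workers multiply them by $125/81$. The item with fewer votes deserves the higher value.

Rating is harder still. Suppose 200 workers rate product reviews from 1 to 3. Each perceives five shades of sentiment and decides for herself where one rating ends and the next begins. There are six such personal scales, and they cannot be lined up from lenient to strict: one worker favors both extremes, and another the middle. We do not know who uses which scale, or how well the shades are perceived. Reducing to known classes of workers would mean trying $6^{200}$ assignments.

We avoid this search with two ideas. First, worker behaviors need only be ordered \emph{locally}. If, whenever exactly two behaviors tie as the best explanation of some worker, one is stricter than the other, then the log-likelihood is a supermodular function of the mapping. Second, the unknown probabilities meet the data only through one vector of counts. We can go through the polynomially many possible vectors and realize or discard each one that could be optimal.

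Our contributions, for $N$ responses and $R$ ratings, are the following.
\begin{itemize}
\item \textbf{Exact optimum (main result).} Let workers come from $K$ known classes, each with up to $L$ unknown response matrices, assigned to its workers in an unknown way. In time $N^{O(KLR^4)}$ we list mappings that include an exact optimum for every \emph{ordered} choice of the matrices (Theorem~\ref{thm:main}). The exponent does not depend on the number of workers. The case $R=2$, $K=L=1$ gives the optimality of cut-points proved in~\cite{DPW}.
\item \textbf{Sharpness for every $R$.} Any rational model that cannot be ordered becomes NP-hard when one class of identical workers is added (Theorem~\ref{thm:hard}).
\item \textbf{Personal thresholds.} The $(R-1)$-dimensional family of threshold workers is ordered. We solve it exactly in several settings (Theorem~\ref{thm:thr}). In the proportional odds model, we reach a factor $1-\epsilon$ of the likelihood itself in time $(NR/\epsilon)^{O(K)}$ (Theorem~\ref{thm:logit}).
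\item \textbf{Unrelated workers.} For filtering with arbitrary individual error rates up to $1/2$, we lose at most a factor 4 in likelihood per wrong response. Losing only $1.02$ is NP-hard (Theorem~\ref{thm:filter}).
\end{itemize}
All guarantees hold for every response set and every assignment of workers to items.

\subsection{Related Literature}

\head{Worker models and statistical guarantees.}
Individual response matrices go back to Dawid and Skene~\cite{DS}. Individual thresholds appear in~\cite{UG,DeCarlo,Welinder}, and the proportional odds model is McCullagh's~\cite{McCullagh}. These rater models are usually fitted by local methods. Results such as~\cite{ZCZJ,GLZ} bound the estimation error on data drawn from the model. They do not maximize the likelihood of a given response set.

\head{Exact techniques.}
With one matrix per known class, the problem is to find a partition of minimum entropy impurity. Some optimal partition is separated by hyperplanes~\cite{CART,BDKN}, and such partitions can be enumerated in polynomial time in fixed dimension~\cite{IKI,OS}. So the case $L=1$ of our main theorem is known, with a smaller exponent. The dimension grows with every worker who needs a matrix of her own. For the related $k$-means problem, there is recent evidence that the exponent must grow with the dimension~\cite{BFX}. We know of no earlier polynomial exact algorithm for $L\ge2$. Network flows have been used to combine reviewers' scores under convex penalties~\cite{HL}, which is a different objective.

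\head{Approximation.}
Cicalese and Laber~\cite{CL} approximate entropy impurity, which corresponds to one common matrix. Cardinal, Fiorini and Joret~\cite{CFJ} give a one-bit additive guarantee for minimum entropy orientations, which suggested the form of our two-bit bound.

\head{Tools we borrow.}
The relaxation in Section~\ref{sec:filter}, its persistency and its factor 2 follow work on vertex cover and roof duality~\cite{NT,IN,Kol}. Valued constraint satisfaction has general dichotomy theorems~\cite{KZ,TZ}, and our hardness proof adapts their graph on pairs of values. Reading complementarity from the edges of a polytope is familiar in demand theory~\cite{BK}. Summation is known to preserve total positivity~\cite{AD,KR}, and tracing a parametric optimum by oracle calls goes back to~\cite{ES}.

\head{Summary.}
What is new is a criterion on response matrices that decides tractability for every $R$, multi-dimensional worker models that meet it, an exact algorithm that need not know the matrices, and a worst-case guarantee for unrelated workers.

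\section{Preliminaries}

\head{Items and Responses.}
There is a set $\bI$ of $n$ items. Ratings are $1,\dots,R$, written $0,1$ for filtering. The response set $M$ consists of $N$ triples $(w,I,i)$, each saying that worker $w$ gave item $I$ the rating $i$. There is at most one triple for each pair $(w,I)$, and every item and worker occurs.

\head{Modeling Worker Errors.}
A \emph{response matrix} $p$ is a nonnegative $R\times R$ matrix whose columns sum to one. Its entry $p(i,j)$ is the probability of response $i$ when the true rating is $j$. Worker $w$ has a matrix $p_w$, and responses are independent.

\head{Mapping and Likelihood.}
A \emph{mapping} $f$ gives each item a rating. The \emph{table} $C_w(f)$ counts, in entry $(i,j)$, the responses $i$ of worker $w$ on items with $f(I)=j$. With entrywise logarithms and inner products, and $0\ln0=0$,
\[
\ln\Pr(M\mid f,(p_w))=\sum_w\ip{C_w(f)}{\ln p_w}.
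\]

\begin{problem}[Maximum Likelihood]
Given $M$ and a set of allowed choices of $(p_w)$, find a mapping $f$ that maximizes the supremum of $\Pr(M\mid f,(p_w))$ over that set.
\end{problem}

\head{Supermodular Functions.}
Write $\vee,\wedge$ for coordinatewise maximum and minimum. A function $\Phi$ on $\{1,\dots,R\}^n$ is \emph{supermodular}, and $-\Phi$ is \emph{submodular}, if
\[
\Phi(f\vee g)+\Phi(f\wedge g)\ge\Phi(f)+\Phi(g).
\]
By telescoping, it is enough to check this when $f$ and $g$ come from a common point by raising two different coordinates by one.

\begin{lemma}\label{lem:sfm}
Let $\Phi$ be supermodular. Suppose we can evaluate $\Phi$, or $e^\Phi$, and the values are ratios of $b$-bit integers. Then an exact maximizer can be found with time and evaluations polynomial in $n,R,b$.
\end{lemma}
\begin{proof}
Encode $f$ as the set $X=\{(I,j):2\le j\le f(I)\}$. These are the down-sets of a partial order. A rational submodular function on such a family can be minimized in polynomial time~\cite{Schrijver}, which settles the first case.

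In the second case, distinct values of $\Phi$ differ by at least $2^{-2b-1}$. Let $\tilde\Phi$ be a rational approximation within $\eta=2^{-2b-3}/(1+2n^2R^2)$. If neither of $X,Y$ contains the other, then
\[
|X\cup Y|^2+|X\cap Y|^2-|X|^2-|Y|^2=2|X\setminus Y|\,|Y\setminus X|\ge2.
\]
So $\tilde\Phi(X)+2\eta|X|^2$ is supermodular. It is within $2^{-2b-3}$ of $\Phi$, so its maximizers maximize $\Phi$.
\end{proof}

\section{Filtering Problem}\label{sec:filter}

We begin with filtering and assume no relation between workers. The exact problem is then NP-hard, and we show how close one can get. Our exact result for filtering is the case $R=2$ of Section~\ref{sec:rating}, which can be read independently.

\subsection{Formalization}

Each worker has her own false positive rate $e_0$ and false negative rate $e_1$. Both lie in $[0,1/2]$, the range considered reasonable in~\cite{DPW}. In this section, $\Pr(M\mid f)$ is the likelihood maximized over all these rates.

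Suppose $w$ gave $Y$ responses ``1'' and $Z$ responses ``0'', and we declare $x$ of the former and $y$ of the latter wrong. Her \emph{cost} is
\[
c_w(x,y)=\min_{e_0,e_1\in[0,1/2]}-\bigl[x\ln e_0+(Z-y)\ln(1-e_0)+y\ln e_1+(Y-x)\ln(1-e_1)\bigr].
\]
It is nonnegative, and it is concave in real $(x,y)$, being an infimum of affine functions. The minimum is attained at
\begin{equation}\label{eq:rates}
e_0=\min\Bigl\{\frac12,\frac{x}{x+Z-y}\Bigr\},\qquad e_1=\min\Bigl\{\frac12,\frac{y}{y+Y-x}\Bigr\},
\end{equation}
where a rate with zero denominator is arbitrary.

\head{Charges.}
A \emph{charge} is a pair $U=(U_0,U_1)$ of sets of items. It declares wrong every response $i$ on an item of $U_i$. Let $c(U)$ be the total cost of the workers, and $E(U)$ the number of responses declared wrong. Charges are ordered by inclusion. The involution $U^*=(\bI\setminus U_1,\bI\setminus U_0)$ reverses this order. Its fixed points are the charges $(f^{-1}(1),f^{-1}(0))$, which we identify with the mappings $f$. Thus $c(f)=-\ln\Pr(M\mid f)$, and $E(f)$ counts the responses that disagree with $f$.

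\subsection{Algorithm}

For each $\lambda\in\{0,\ln4\}$, put $h=c+\lambda E$ and do the following.
\begin{enumerate}
\item Find a charge $U$ that minimizes $\Psi(U)=h(U)+h(U^*)$.
\item Let $A=U\wedge U^*=(U_0\setminus U_1,\,U_1\setminus U_0)$. Give the items of $A_0$ the value 1 and those of $A_1$ the value 0. Give the other, \emph{undecided}, items the value $1/2$, so that each of their responses counts as half wrong.
\item Round the undecided items one at a time, choosing the value with the smaller total cost.
\end{enumerate}
Return the more likely of the two resulting mappings, and call it $\hat f$.

\subsection{Proof of Correctness}

\begin{theorem}[Unrelated Workers]\label{thm:filter}
The algorithm runs in polynomial time. For every mapping $g$,
\[
\Pr(M\mid\hat f)\ge4^{-E(g)}\Pr(M\mid g)\qquad\text{and}\qquad\Pr(M\mid\hat f)\ge\Pr(M\mid g)^2.
\]
Some maximum likelihood mapping agrees with all the values decided for $\lambda=0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm achieves the first bound with $1.02$ in place of $4$.
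\end{theorem}

\begin{proof}
\emph{Step 1 (Submodularity).}
For $0<x<Y$ and $0<y<Z$, with the rates~\eqref{eq:rates},
\[
\frac{\partial c_w}{\partial x}=\ln\frac{1-e_1}{e_0},\qquad\frac{\partial c_w}{\partial y}=\ln\frac{1-e_0}{e_1}.
\]
Both rates are at most $1/2$ and are nondecreasing in both $x$ and $y$. So the increments of $c_w$ in either variable are nonnegative, and nonincreasing in both variables. By continuity in $x,y,Y,Z$, this also holds in the boundary cases. Hence $h$ is nondecreasing and submodular on charges, and $\Psi$ is submodular. The values of $e^\Psi$, and those of $e^{2c}$ during rounding, are rationals with $O(N\log N)$ bits. Lemma~\ref{lem:sfm} therefore gives polynomial time.

Since $A^*=U\vee U^*$, submodularity gives $\Psi(A)\le\Psi(U)$. So $A$ also minimizes $\Psi$, and
\begin{equation}\label{eq:relax}
h(A)+h(A^*)\le\Psi(g)=2h(g).
\end{equation}
The charges $A$ and $A^*$ agree on decided items. On undecided items, $A$ declares every response right and $A^*$ declares every response wrong.

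\emph{Step 2 ($\lambda=0$).}
The rounded mapping $f$ satisfies $f\le A^*$. So $c(f)\le c(A^*)\le2c(g)$, which is the second bound. Next, let $g'=(g\vee A)\wedge A^*$, which is $g$ overwritten by the decided values. Submodularity gives
\begin{align*}
h(g)+h(A)&\ge h(g\vee A)+h(g\wedge A),\\
h(g\vee A)+h(A^*)&\ge h(g\vee A^*)+h(g').
\end{align*}
Add these and use $(g\wedge A)^*=g\vee A^*$ to get $h(g)+\Psi(A)\ge h(g')+\Psi(g\wedge A)$. As $A$ minimizes $\Psi$, we have $h(g')\le h(g)$. So $g'$ is optimal if $g$ is.

\emph{Step 3 ($\lambda=\ln4$).}
For each worker, let $p$ and $p^*$ be her best matrices under $A$ and $A^*$. Their average $\bar p$ also has rates at most $1/2$. Consider a response of hers that falls in entry $a$ of her table under $A$, and in entry $a^*$ under $A^*$. On a decided item, $a=a^*$ and $\bar p(a)^2\ge p(a)p^*(a)$. On an undecided item, $\bar p(a)\bar p(a^*)\ge\frac14p(a)p^*(a^*)$. At most $E(A^*)$ responses lie on undecided items.

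Before rounding, each worker's table is the average of her tables under $A$ and $A^*$. Using the matrices $\bar p$, the cost $\bar c$ at that point satisfies
\[
2\bar c\le c(A)+c(A^*)+E(A^*)\ln4\le h(A)+h(A^*)\le2h(g),
\]
by~\eqref{eq:relax}. By concavity, rounding never raises the cost. This is the first bound.

\emph{Step 4 (Hardness).}
Take a graph with $\mu$ edges, and let its vertices be the items. For each edge $uv$, create one worker who answers $1,0$ on $u,v$ and one who answers $0,1$. A worker contributes a factor 1 if both her responses are right, and $1/4$ otherwise. So $\Pr(M\mid g)=4^{\mathrm{cut}(g)-2\mu}$ and $E(g)=2\mu$. A guarantee with $1.02$ would miss the maximum cut by at most $\mu\log_2 1.02<0.029\mu$. This is at most $0.058<1/17$ times the maximum cut. Approximating Max-Cut within any constant above $16/17$ is NP-hard~\cite{Hastad}.
\end{proof}

If all fitted rates of an optimal $g$ are at most $\eta$, then $\Pr(M\mid g)\le\eta^{E(g)}$. Our log-likelihood is then within a factor $1+2/\log_2(1/\eta)$ of the optimum, which tends to 1 for accurate workers.

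\section{Rating Problem}\label{sec:rating}

We now turn to exact optimality, for every $R\ge2$.

\subsection{Formalization}

Each worker $w$ belongs to a known class $k(w)\in\{1,\dots,K\}$, and $K=1$ is allowed. A \emph{menu} is a nonempty finite set of response matrices with positive entries. A \emph{model} $\bG=(\Gamma_1,\dots,\Gamma_K)$ gives each class a menu, and each worker may follow any matrix on her class's menu. For a nonnegative real table $C$, put $G_\Gamma(C)=\max_{p\in\Gamma}\ip C{\ln p}$. The likelihood of a mapping is then given by
\[
\ln\Pr(M\mid f,\bG)=\sum_wG_{\Gamma_{k(w)}}(C_w(f)).
\]

\begin{definition}[Ordered Model]
Write $p\preceq q$ if $q(i,j)/p(i,j)$ is nondecreasing in $j$ for every $i$. Two matrices of a menu $\Gamma$ are \emph{neighbors} if, for some table $C$ with positive real entries, they are the only two that attain $G_\Gamma(C)$. A menu is \emph{ordered} if any two neighbors satisfy $p\preceq q$ or $q\preceq p$. A model is ordered if all its menus are.
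\end{definition}

The relation $p\preceq q$ says that $q$ is stricter: any given response is stronger evidence for a high true rating when it comes from $q$. A single matrix is an ordered menu, and so is any chain under $\preceq$. Section~\ref{sec:thr} gives ordered menus that are far from being chains.

\subsection{Globally Optimal Algorithm}

The algorithm is given $M$, the classes, and a bound $L$ on the size of the menus. It is not given the matrices. We assume $K,L,R\le N$ and put $D=KLR^2$.

\head{Score Vectors.}
A \emph{score vector} $\theta\in\mathbb R^D$ consists of real $R\times R$ matrices $\theta_{k,l}$, for $k\le K$ and $l\le L$. A model yields a score vector by listing the logarithms of its matrices, with repetition if needed. A \emph{solution} is a mapping $f$ together with an index $l(w)$ for each worker. Its score is
\[
\sum_w\ip{C_w(f)}{\theta_{k(w),l(w)}}=\ip T\theta,
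\]
where its \emph{signature} $T\in\{0,\dots,N\}^D$ adds up the tables of the workers with each pair $(k,l)$.

\head{Good Regions.}
A \emph{step} is a matrix that moves one unit from an entry $(i,j)$ to $(i,j+1)$. A \emph{square} is a table $C$ with two steps $\delta,\delta'$ such that $C$, $C+\delta$, $C+\delta'$ and $C+\delta+\delta'$ are nonnegative. For a class $k$ and a square with $C$ integral and of total at most $N$, consider the linear forms
\begin{equation}\label{eq:form}
\ip{C+\delta+\delta'}{\theta_{k,l_1}}+\ip C{\theta_{k,l_2}}-\ip{C+\delta}{\theta_{k,l_3}}-\ip{C+\delta'}{\theta_{k,l_4}}.
\end{equation}
Call $\theta$ \emph{good} if, for every such class and square and all $l_3,l_4$, some $l_1,l_2$ make~\eqref{eq:form} nonnegative. The signs ($+$, $0$ or $-$) of these forms divide $\mathbb R^D$ into convex cones, which we call \emph{regions}. Whether $\theta$ is good depends only on its region.

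Algorithm~\ref{alg:peel} treats each good region separately. It starts from all conceivable signatures and tests one only when it would be the sole winner somewhere in the region.

\begin{algorithm}[h]
\caption{Peeling}\label{alg:peel}
\begin{algorithmic}[1]
\FOR{each good region $\mathcal K$}
\STATE $\mathcal U:=$ the distinct functions $\theta\mapsto\ip T\theta$ on $\mathcal K$, for $T\in\{0,\dots,N\}^D$, all unmarked
\WHILE{some unmarked $u\in\mathcal U$ strictly exceeds all other members at some $\theta\in\mathcal K$}
\STATE pick such a rational $\theta$, and compute a solution of maximum score at $\theta$
\IF{its score is $u(\theta)$}
\STATE mark $u$, and store the solution unless its signature is already stored
\ELSE
\STATE delete $u$ from $\mathcal U$
\ENDIF
\ENDWHILE
\ENDFOR
\STATE return the stored solutions and the set $\mathbf F^{ord}$ of their mappings
\end{algorithmic}
\end{algorithm}

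\subsection{Proof of Correctness}

\begin{theorem}[Maximum Likelihood]\label{thm:main}
Algorithm~\ref{alg:peel} runs in time $N^{O(KLR^4)}$ and returns at most $(N+1)^{KLR^2}$ mappings. For every ordered model $\bG$ with at most $L$ matrices per menu,
\[
\max_{f\in\mathbf F^{ord}}\Pr(M\mid f,\bG)=\max_f\Pr(M\mid f,\bG),
\]
where the maximum on the right is over all $R^n$ mappings.
\end{theorem}

The following lemma passes from the condition on neighbors to an inequality that holds everywhere.

\begin{lemma}[Local to Global]\label{lem:local}
If $\Gamma$ is ordered, then for every square,
\begin{equation}\label{eq:square}
G_\Gamma(C+\delta+\delta')+G_\Gamma(C)\ge G_\Gamma(C+\delta)+G_\Gamma(C+\delta').
\end{equation}
Consequently, $\ln\Pr(M\mid f,\bG)$ is supermodular in $f$ for every ordered model.
\end{lemma}
\begin{proof}
By Gibbs' inequality, each $p\in\Gamma$ is the only maximizer at the table $C=p$. So no three of the points $\ln p$ are collinear, and the tables at which three given matrices tie form a subspace of codimension two. Hence, for almost every $C$, no two matrices tie at $C$ or at $C+\delta'$, and no three tie anywhere on the line through them. Write $p_C$ for the maximizer at $C$ when it is unique.

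Take such a $C$, with $C$ and $C+\delta'$ positive, and walk from one to the other. Whenever the maximizer changes from $p$ to $q$, these two are neighbors, and $\ip{\delta'}{\ln q-\ln p}>0$. This excludes $q\preceq p$. So $p\preceq q$, and therefore $\ip\delta{\ln q}\ge\ip\delta{\ln p}$. Combining all the changes gives
\[
\ip\delta{\ln p_{C+\delta'}}\ge\ip\delta{\ln p_C}.
\]
The two sides are the derivatives of $G_\Gamma$ in direction $\delta$, at $C+\delta'$ and at $C$. Integrating along $\delta$ gives~\eqref{eq:square} for almost every square with four positive corners, by Fubini's theorem. Continuity gives it for every square.

Now raise the ratings of two different items by one. A worker who rated both has her table changed by two steps, and~\eqref{eq:square} applies. For any other worker, the supermodular inequality is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
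\emph{Step 1 (Good vectors).}
A vector $\theta$ is good exactly when each function $C\mapsto\max_l\ip C{\theta_{k,l}}$ satisfies~\eqref{eq:square} on integral squares of total at most $N$. By Lemma~\ref{lem:local}, every ordered model yields a good vector. For any good $\theta$, the last paragraph of that proof shows that
\[
f\mapsto\sum_w\max_l\ip{C_w(f)}{\theta_{k(w),l}}
\]
is supermodular. So Lemma~\ref{lem:sfm} carries out line~4 in polynomial time.

\emph{Step 2 (Deletions are safe).}
Fix a good region $\mathcal K$. We claim that $\mathcal U$ always contains the score function of every solution. This holds at the start. Suppose it holds when line~4 is reached. Then no solution scores more than $u(\theta)$, and a solution scores exactly $u(\theta)$ if and only if its score function is $u$. So $u$ is deleted only if no solution has it. Also, every marked function belongs to a stored solution.

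\emph{Step 3 (Optimality).}
When the loop ends, let $\theta\in\mathcal K$ be a point at which the members of $\mathcal U$ take distinct values. The largest member there is marked, since otherwise the loop would continue. By Step~2, the best stored solution has maximum score at $\theta$. Such points are dense in $\mathcal K$, because linear functions that differ on a convex set agree only on a nowhere dense part of it. The best stored score and the best score are both continuous, so they agree on all of $\mathcal K$.

Thus some stored solution has maximum score at every good $\theta$. At the vector of an ordered model, that maximum is $\max_f\ln\Pr(M\mid f,\bG)$, and the stored mapping attains it.

\emph{Step 4 (Complexity).}
There are at most $KL^4R^4(N+1)^{R^2}=N^{O(R^2)}$ forms~\eqref{eq:form}, and hence $N^{O(R^2D)}$ regions. We list them by adding one form at a time and testing sign patterns by linear programming. In each region, the loop runs at most $(N+1)^D$ times, since every pass marks or deletes a function. For each $u$, the test in line~3 is a linear program with $N^{O(D)}$ constraints. All these systems are homogeneous, so ``$>0$'' can be replaced by ``$\ge1$''. At most one solution is stored per signature.
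\end{proof}

\begin{corollary}[Unknown Matrices]\label{cor:unknown}
Fix $K,L,R$ and a nonempty set $\mathcal M$ of ordered models whose lists of matrices form a semialgebraic set defined over $\mathbb Q$. A mapping that exactly maximizes $\sup_{\bG\in\mathcal M}\Pr(M\mid f,\bG)$ can be found in polynomial time.
\end{corollary}
\begin{proof}
The likelihood of a solution with signature $T$ is a monomial of degree $N$ in the matrix entries. Let $V(T)$ be its supremum over $\mathcal M$. By Step~3, the largest stored $V(T)$ is the supremum over all solutions and all models in $\mathcal M$, so its mapping is optimal. The statement $V(T)\ge V(T')$ is a first-order sentence over the reals with a fixed number of variables. Such sentences are decidable in time polynomial in their length and degree~\cite{Collins}.
\end{proof}

\head{Identical Workers.}
Let $R=2$ and $K=L=1$, with $m$ responses per item. The forms~\eqref{eq:form} vanish, so there is one region. A stored signature is the sole winner at some $\theta$, so every item strictly prefers its value there. That preference is affine in the number of ``1'' responses. Hence $\mathbf F^{ord}$ contains only cut-point mappings and their complements. Complementing a mapping does not change its likelihood once the rates are fitted freely. So some cut-point is at least as likely as every mapping, which is the optimality guarantee of~\cite{DPW}.\footnote{The theorem in~\cite{DPW} is stated as an equality with the maximum over mappings whose fitted rates are at most $1/2$. Only ``$\ge$'' holds in general, because a cut-point can have a larger rate. An example is two items with responses $1,0,0$ and $0,0,0$.}

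\subsection{Models that are not ordered}

Permuting the columns of all the matrices in the same way only renames the true ratings. So Theorem~\ref{thm:main} covers every model that is ordered after such a renaming, if we add the renamed mappings to the list. Call these models \emph{orderable}.

Let $p^\circ$ be the matrix with diagonal entries $2/(R+1)$ and other entries $1/(R+1)$. Adding a class with menu $\{p^\circ\}$ keeps an orderable model orderable. Among models that have such a class, the next theorem completes the classification.

\begin{theorem}[Sharpness]\label{thm:hard}
Fix a model with rational entries that is not orderable, and add a class with menu $\{p^\circ\}$. Finding a maximum likelihood mapping for the resulting model is NP-hard.
\end{theorem}

\begin{proof}
For neighbors $p,q$ in any menu, a response $i$, and a pair $e=\{a<b\}$ of true ratings, put
\[
\Delta_{pq}(i,e)=\ln\frac{q(i,b)}{p(i,b)}-\ln\frac{q(i,a)}{p(i,a)}.
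\]
Form a signed multigraph, with loops allowed, whose nodes are the pairs $e$. Whenever the product $\Delta_{pq}(i,e)\Delta_{pq}(i',e')$ is nonzero, join $e$ and $e'$ by a link with the sign of this product.

\emph{Step 1 (Some closed walk has an odd number of negative links).}
Suppose not. Then there are signs $\xi(e)$ such that every link $ee'$ has sign $\xi(e)\xi(e')$. For fixed neighbors $p,q$, the nonzero numbers $\xi(e)\Delta_{pq}(i,e)$ then all have the same sign. Name each pair of neighbors as $(p,q)$ so that this sign is positive, and set
\[
\psi(j)=\sum_{(p,q)}\sum_i\ln\frac{q(i,j)}{p(i,j)}.
\]
Now $\psi(b)-\psi(a)$ is the sum of the numbers $\Delta_{pq}(i,e)$, no two of which have opposite signs. So each of them is zero or has the sign of $\psi(b)-\psi(a)$. Sorting the true ratings by $\psi$ therefore gives $p\preceq q$ for all these pairs. The model would be orderable, a contradiction.

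Fix such a walk $e_0,e_1,\dots,e_r=e_0$.

\emph{Step 2 (One worker realizes a link).}
Consider a link that comes from $x=\Delta_{pq}(i,e)$ and $x'=\Delta_{pq}(i',e')$ in a menu $\Gamma$. Let $\delta$ move one unit from $(i,a)$ to $(i,b)$, and define $\delta'$ likewise from $i',e'$. Let $C$ be a positive table at which only $p$ and $q$ attain $G_\Gamma$. For small $s,s'$, the function $G_\Gamma(C+s\delta+s'\delta')$ is an affine function plus $\max(0,sx+s'x')$.

Call the left side of~\eqref{eq:square} minus the right side the \emph{mixed difference}. Over the corners $s,s'=\pm\eta$, it equals $\eta(|x+x'|-|x-x'|)$, which has the sign of $xx'$. This sign survives when we perturb $C$ and $\eta$ to rationals and then, by homogeneity, scale them to integers. The mixed difference is now a sum of mixed differences over unit squares. So at some positive integer table $C'$, the mixed difference $\gamma$ along $\delta,\delta'$ has the sign of the link.

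Take items $I,J$ with values restricted to $e,e'$. Encode these values by spins $s_I,s_J$, with $-1$ for the lower value and $+1$ for the higher. Create a worker of the class of $\Gamma$ who responds $i$ on $I$ and $i'$ on $J$. Give her further responses on new \emph{anchor} items with prescribed values, so that her table is $C'$ when both spins are $-1$. Her log-likelihood is $\frac\gamma4s_Is_J$ plus an affine function of the spins.

\emph{Step 3 (Reduction from Max-Cut).}
Given a graph, create an item of type $e_0$ for each vertex. Replace each edge by a path of items of types $e_0,\dots,e_r$, and let $n'$ be the number of these items. Let $\gamma_1,\dots,\gamma_r$ be the values from Step~2 for the links of the walk, and put $\gamma_*=\min_t|\gamma_t|$. On every link of every path, place $B$ copies of its worker, where $B=\lceil4n'/\gamma_*\rceil+1$.

Assume for now that each item takes a value in its type and each anchor its prescribed value. A response $i$ from the class $\{p^\circ\}$ adds $\ln2$ to the log-likelihood of value $i$, relative to all other values. With polynomially many such responses, bring the linear coefficient of every spin into $[-1,1]$.

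The walk has an odd number of negative links. So along one path, the maximum of $\sum_t\gamma_ts_{t-1}s_t$ over the inner spins is $\sum_t|\gamma_t|$ if the end spins differ, and $2\gamma_*$ less if they agree. For given vertex spins, the best log-likelihood is therefore within $n'$ of a constant plus $B\gamma_*/2$ times the size of the cut. Since $B\gamma_*/2>2n'$, every optimum gives a maximum cut.

It remains to enforce the restrictions. The log-likelihood of the responses created so far varies over a polynomially bounded range. Choose $H$ with $H\ln2$ larger than this range. Give every item and anchor $H$ further responses from the class $\{p^\circ\}$ for each of its permitted values. This does not change the comparison between permitted mappings, and makes each of them more likely than any other mapping.
\end{proof}

\section{Extensions}

We apply the theory to workers with personal rating scales, and then remove the bounds on the menu size and on $R$.

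\subsection{Personal thresholds}\label{sec:thr}

Shown an item with true rating $j$, a worker perceives a level $s\in\{1,\dots,S\}$ with probability $\pi(s,j)>0$, where $S\ge R$. We assume that higher levels point to higher ratings:
\begin{equation}\label{eq:mlr}
\pi(s,j)\pi(s',j')\ge\pi(s,j')\pi(s',j)\qquad(s<s',\ j<j').
\end{equation}
The worker has her own thresholds $0=\tau_0<\tau_1<\dots<\tau_R=S$, and responds $i$ when $\tau_{i-1}<s\le\tau_i$. Her matrix is
\[
p_\tau(i,j)=\sum_{\tau_{i-1}<s\le\tau_i}\pi(s,j).
\]
The \emph{threshold menu} of $\pi$ consists of these $\binom{S-1}{R-1}$ distinct matrices.

This menu is not a chain in general. Take $R=3$ and $S=5$, with strict inequality in~\eqref{eq:mlr}, and compare thresholds $(1,4)$ with $(2,3)$. The ratio of the first rows is $\pi(1,j)/(\pi(1,j)+\pi(2,j))$, which decreases in $j$. The ratio of the last rows is $\pi(5,j)/(\pi(4,j)+\pi(5,j))$, which increases.

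\begin{lemma}\label{lem:thr}
Every threshold menu is ordered.
\end{lemma}
\begin{proof}
We use the four functions theorem~\cite{AD} on a finite chain. It says that if nonnegative functions satisfy $\phi_1(s)\phi_2(s')\le\phi_3(s\vee s')\phi_4(s\wedge s')$ for all $s,s'$, then $(\sum\phi_1)(\sum\phi_2)\le(\sum\phi_3)(\sum\phi_4)$.

Suppose $s$ lies in the $i$th interval of $\tau$, and $s'$ in that of $\tau'$. Then $s\vee s'$ lies in the $i$th interval of $\tau\vee\tau'$, and $s\wedge s'$ in that of $\tau\wedge\tau'$. By~\eqref{eq:mlr}, the theorem applies to the columns $j,j',j\vee j',j\wedge j'$ of $\pi$, restricted to these four intervals. It gives
\begin{equation}\label{eq:four}
p_\tau(i,j)\,p_{\tau'}(i,j')\le p_{\tau\vee\tau'}(i,j\vee j')\,p_{\tau\wedge\tau'}(i,j\wedge j').
\end{equation}
Taking $j=j'$ shows that if $p_\tau$ and $p_{\tau'}$ both attain $G_\Gamma(C)$, then so does $p_{\tau\vee\tau'}$. For neighbors, $\tau\vee\tau'$ must therefore be one of $\tau,\tau'$, say $\tau\le\tau'$. Now~\eqref{eq:four} with $j>j'$ says that $p_\tau\preceq p_{\tau'}$.
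\end{proof}

\begin{theorem}[Threshold Workers]\label{thm:thr}
Let each class have a perception matrix satisfying~\eqref{eq:mlr}, and let every worker have unknown thresholds. An exact maximum likelihood mapping can be found in polynomial time in each of these cases.
\begin{enumerate}
\item The perception matrices are given and rational, and $K,R,S$ are part of the input.
\item The perception matrices are unknown, and $K,R,S$ are fixed.
\item The perception matrices are unknown and may have any number of levels, each worker gives at most $d$ responses, and $K,R,d$ are fixed.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For a given mapping, a worker's likelihood is a product of $R$ factors, the $i$th depending only on $\tau_{i-1}$ and $\tau_i$. Dynamic programming maximizes it in polynomial time, in rational arithmetic. By Lemmas~\ref{lem:thr} and~\ref{lem:local}, the resulting log-likelihood is supermodular in the mapping. Apply Lemma~\ref{lem:sfm}.

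(2) The threshold models are the image of a semialgebraic set under a linear map. Apply Corollary~\ref{cor:unknown} with $L=\binom{S-1}{R-1}$.

(3) Fix a mapping and all the parameters. Workers of one class who have the same table can all be given the best of their threshold vectors. Each class then uses at most $(d+1)^{R^2}$ vectors. Merge adjacent levels that no used threshold separates. Then split levels into equal halves until there are exactly $R(d+1)^{R^2}$ of them. Both operations preserve~\eqref{eq:mlr} and the matrices in use. So this fixed value of $S$ suffices, and (2) applies.
\end{proof}

\subsection{Continuous thresholds and unknown skill}

Let $\sigma(x)=1/(1+e^{-x})$. In the proportional odds model, each class has an unknown skill $\alpha\ge0$, and each worker has unknown real thresholds $t_1<\dots<t_{R-1}$. With $t_0=-\infty$ and $t_R=\infty$, her matrix is
\[
p(i,j)=\sigma(t_i-\alpha j)-\sigma(t_{i-1}-\alpha j).
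\]

\begin{theorem}[Proportional Odds]\label{thm:logit}
For $0<\epsilon<1$, one can find in time $(NR/\epsilon)^{O(K)}$ a mapping, skills and thresholds whose likelihood is at least $1-\epsilon$ times the supremum.
\end{theorem}
\begin{proof}
Uniform responses show that the supremum is at least $R^{-N}$. Fix a choice within a factor $1-\epsilon/4$ of it. Each of its $N$ likelihood factors is at least $R^{-N}/2$.

\emph{Step 1 (Truncation).}
Let $H=\lceil\ln(16NR^N/\epsilon)\rceil$. For a class with skill $\alpha$, put $\alpha'=\min(\alpha,2H)$. Let $\rho$ be the continuous nondecreasing map that translates $[\alpha j-H,\alpha j+H]$ onto $[\alpha'j-H,\alpha'j+H]$ for each $j=1,\dots,R$, and is locally constant elsewhere. Replace $\alpha$ by $\alpha'$ and each finite threshold $t_i$ by $t_i'=\rho(t_i)$.

For all $i,j$, the numbers $t_i-\alpha j$ and $t_i'-\alpha'j$ are equal, or both at least $H$, or both at most $-H$. So each factor changes by at most $2e^{-H}$, which is at most an $\epsilon/(4N)$ fraction of it. The likelihood keeps a factor $1-\epsilon/4$.

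\emph{Step 2 (Rounding).}
Let $Q=\lceil4RN/\epsilon\rceil$ and $\eta=\ln(1+1/Q)$. Round $\alpha'$ down to a multiple $\alpha''$ of $\eta$, and set $t_i''=\eta(\lceil t_i'/\eta\rceil+i)$ for $0<i<R$. The shifts $t_i''-t_i'$ increase strictly with $i$ and lie in $[0,R\eta]$. Also $(\alpha'-\alpha'')j\in[0,R\eta]$. So each interval $(t_{i-1}''-\alpha''j,\,t_i''-\alpha''j)$ contains a translate, by at most $2R\eta$, of the corresponding interval before rounding.

The logarithm of the logistic density is 1-Lipschitz. Hence the likelihood keeps a factor $e^{-2RN\eta}\ge1-\epsilon/2$. In all, it is at least $1-\epsilon$ times the supremum.

\emph{Step 3 (Search).}
The thresholds now increase strictly and are multiples of $\eta$ in $[-H,(2R+1)H+1]$. These multiples cut the line into $S=O(RHQ)$ levels. For a rounded skill $\alpha''$, let $\pi(s,j)$ be the mass of level $s$ under the logistic distribution centered at $\alpha''j$. The logistic density is log-concave, so its translates satisfy~\eqref{eq:mlr} pointwise, and integration gives~\eqref{eq:mlr} for $\pi$. Since $e^\eta$ is rational, the entries of $\pi$ are rationals of polynomial length. Try all $O(HQ)^K$ vectors of rounded skills, solve each by Theorem~\ref{thm:thr}(1), and keep the best.
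\end{proof}

\section{Conclusions}

Global optimality does not require identical workers, or knowledge of which workers are alike. One polynomial list of mappings is exact for all ordered models of bounded size, on any fixed rating scale. In the presence of a class of identical workers with symmetric errors, every rational model that cannot be ordered is NP-hard. Personal thresholds give natural ordered models, and unrelated filtering workers can be handled with a loss of two bits per wrong response.

Our results are theoretical. The exponent in Theorem~\ref{thm:main} is large, and we have run no experiments. We leave open whether Theorem~\ref{thm:logit} can be made exact, what the best constant in Theorem~\ref{thm:filter} is, and how to classify models without the added class in Theorem~\ref{thm:hard}.

\end{document}
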